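\documentclass[11pt,envcountsect,envcountsame]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\def\eps{\varepsilon}
\def\reals{\mathbb{R}}
\def\opt{\mathrm{OPT}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}
\title{On the Incentive Ratio of Deterministic Mechanisms\\ for Facility Location Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic mechanisms that place $K$ facilities on the real line for $n$ strategic agents. A mechanism is $\alpha$-strategyproof if no agent can reduce her distance to the nearest facility by more than a factor of $\alpha$ by misreporting. For $K\le 2$, a bounded approximation ratio is compatible with $\alpha=1$. Fotakis and Tzamos showed that this fails for anonymous mechanisms when $K\ge3$, already with $K+1$ agents. We ask how large $\alpha$ has to be.

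Our main result is that for every $K\ge3$ and $n=K+1$, the threshold is the golden ratio $\varphi=(1+\sqrt5)/2$. If $\alpha<\varphi$, every $\alpha$-strategyproof mechanism, anonymous or not, has an unbounded approximation ratio. For every $\eps\in(0,1]$, there is an anonymous $(\varphi+\eps)$-strategyproof mechanism with ratio $O(1/\eps)$ for the maximum cost and $O(n/\eps)$ for the social cost.

For arbitrary $n$ and $K$, we obtain the same approximation ratios with $\alpha=2+\eps$. The lower bound of $\varphi$ holds for all $n>K$ when $K\ge4$. For $K=3$ and $n>4$, we prove the weaker lower bound of $\varphi^{1/\lceil n/4\rceil}$.
\end{abstract}

\section{Introduction}

In a \emph{$K$-Facility Location game}, $n$ agents report points on the real line, a mechanism opens $K$ facilities, and each agent pays her distance to the nearest one. There are no monetary transfers. The designer wants the sum or the maximum of these costs to be close to optimal, and also wants misreporting to be unattractive. With three or more facilities, these two goals conflict even if any finite approximation ratio is acceptable. In this work, we measure the conflict by the factor that a lying agent must be allowed to gain.

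\head{Previous Work.}
Moulin \cite{Moul80} characterized the strategyproof rules for one facility, and Procaccia and Tennenholtz \cite{PT09} began the study of approximation ratios in this setting. For two facilities, serving the two extreme agents is strategyproof and $(n-2)$-approximate for the social cost \cite{PT09}, and a linear ratio is unavoidable for deterministic mechanisms \cite{LSWZ10}. Fotakis and Tzamos \cite{FT12} proved that for $n\ge5$, a deterministic strategyproof 2-facility mechanism with a bounded ratio serves either the two extremes or a fixed dictator. For $K\ge3$, they proved that no anonymous one has a bounded ratio, even if $n=K+1$, and asked whether anonymity can be dropped.

Multiplicative relaxations of strategyproofness appear as the \emph{incentive ratio} in markets \cite{CDZ11}, and were applied to obnoxious facility location by Oomine, Shurbevski, and Nagamochi \cite{OSN17}. Closest to our setting, Fullerton, Hu, and Plaxton \cite{FHP25} studied two facilities. They noted that the linear lower bound survives any constant incentive ratio, and obtained a constant approximation ratio by allowing the facilities to leave the line. We keep the facilities on the line and consider $K\ge3$, where the issue is whether the ratio can be finite at all.

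\head{Motivation and Contribution.}
The impossibility theorem of \cite{FT12} says that some agent can gain by lying, but not by how much. Its proof repeatedly places an agent next to a point that she can obtain, and argues that a facility must open there. Such a step survives any finite incentive ratio, which suggests that the gain might have to be unbounded. On the other hand, an arbitrarily large approximation ratio is a generous allowance, and might make the gain arbitrarily small.

We show that neither is the case. For $K\ge3$ and $n=K+1$, the instances on which \cite{FT12} proves the impossibility, a bounded approximation ratio is impossible below the golden ratio $\varphi\approx1.618$ and possible above it (Theorem~\ref{thm:main}). The lower bound assumes no anonymity, continuity, or invariance, while the matching mechanism is anonymous. With more agents, the threshold stays in $[\varphi,2]$ for all $n>K\ge4$, and in $[\varphi^{1/\lceil n/4\rceil},2]$ for $n>K=3$. As a by-product, the case $\alpha=1$ shows that the theorem of \cite{FT12} holds without anonymity for all $n>K\ge3$.

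The golden ratio comes from two nearby agents who share a facility. Suppose that they are at distance $g$, and that a small move of the right agent makes the facility jump from the left agent to a point on the right of both. The jump must overshoot the right agent by at least $g/\alpha$, or she would trigger it on purpose. It may overshoot by at most $(\alpha-1)g$, or the left agent would copy her report. So a jump needs $1/\alpha\le\alpha-1$, that is, $\alpha\ge\varphi$. Our lower bound shows that $K\ge3$ facilities cannot be placed without such jumps. Our mechanism arranges them consistently at all locations and scales.

The lower bound uses well-separated instances, thresholds, and partial dictators, all of which come from the analysis of two facilities in \cite{FT12}. We rebuild these tools for $\alpha<\varphi$, where Moulin's characterization is not available. We then show that the partial dictators of different triples of agents contradict each other.

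\head{Other Related Work.}
Image sets are the option sets of Barber\`a and Peleg \cite{BP90}. Choosing the smallest scale at which $K$ centers suffice is a standard idea in bottleneck clustering \cite{HS86}. Sui and Boutilier \cite{SB15} considered additive relaxations of strategyproofness. Other ways around the impossibility for $K\ge3$ are randomization \cite{FT13,AMS26} and restriction to stable instances \cite{FP21}.

\section{Notation, Definitions, and Preliminaries}

\head{Instances and Mechanisms.}
An instance is a tuple $\vec x\in\reals^n$, and $(\vec x_{-i},y)$ is obtained from it by replacing $x_i$ with $y$. A mechanism $F$ maps each instance to a nonempty set of at most $K$ points of $\reals$. All mechanisms are deterministic. We write $d(y,S)$ for the distance from a point $y$ to a set $S$. The cost of agent $i$ is $d(x_i,F(\vec x))$, and she is \emph{served} if it is $0$. A mechanism is \emph{anonymous} if permuting the reports never changes its outcome.

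\head{Approximation Ratio.}
The social cost is the sum of the agents' costs, and the maximum cost is the largest of them. A mechanism has ratio $\rho$ for an objective if it is always within a factor of $\rho$ of the optimum. Its ratio is \emph{bounded} if this holds for some finite $\rho$, which may depend on $n$ and $K$. The two objectives differ by a factor of at most $n$, so boundedness means the same for both.

\head{Incentives.}
For $\alpha\ge1$, a mechanism $F$ is \emph{$\alpha$-strategyproof} if for all $\vec x$, $i$, and $y$,
\[ d(x_i,F(\vec x))\le\alpha\cdot d(x_i,F(\vec x_{-i},y)). \]
The least such $\alpha$ is its incentive ratio. We let $\varphi=(1+\sqrt5)/2$, so that $\varphi=1+1/\varphi$.

\head{Image Sets.}
The image set of agent $i$ is $I_i(\vec x_{-i})=\bigcup_y F(\vec x_{-i},y)$. Its \emph{holes} are the connected components of its complement.

\begin{proposition}\label{prop:image}
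Let $F$ be $\alpha$-strategyproof, and let $I=I_i(\vec x_{-i})$.
\begin{enumerate}
\item[(a)] $I$ is closed, and $y\in I$ if and only if $y\in F(\vec x_{-i},y)$. In particular, an agent who moves to the location of an open facility is served there.
\item[(b)] If $r$ is the right endpoint of a hole of $I$, then $F(\vec x_{-i},r-\delta)$ meets $[r,r+\alpha\delta]$ for all small $\delta>0$. The symmetric statement holds for left endpoints.
\end{enumerate}
\end{proposition}

\begin{proof}
By definition, $d(y,F(\vec x_{-i},y))\le\alpha\,d(y,I)$ for all $y$, which gives (a). For (b), some facility is within $\alpha\delta$ of $r-\delta$. It belongs to $I$, while $[r-\delta-\alpha\delta,r)$ lies in the hole if $\delta$ is small.
\qed\end{proof}

\section{The Threshold for a Bounded Approximation Ratio: Outline}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $K\ge3$ and $n=K+1$. If $\alpha<\varphi$, no $\alpha$-strategyproof mechanism has a bounded approximation ratio. If $\alpha>\varphi$, some anonymous $\alpha$-strategyproof mechanism has one.
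\end{theorem}

It combines the next two theorems, which are proved in Sections~\ref{s:lower} and~\ref{s:golden}.

\begin{theorem}\label{thm:lower}
Let either $K=3$ and $n=4$, or $n>K\ge4$. For $\alpha<\varphi$, every $\alpha$-strategyproof mechanism has an unbounded approximation ratio.
\end{theorem}

\begin{theorem}\label{thm:golden}
Let $n=K+1$ and $\eps\in(0,1]$. There is an anonymous $(\varphi+\eps)$-strategyproof mechanism with ratio $600/\eps$ for the maximum cost and $600n/\eps$ for the social cost.
\end{theorem}

The mechanism of Theorem~\ref{thm:golden} refines a simpler one, presented in Section~\ref{s:grids}, that works for any number of agents.

\begin{theorem}\label{thm:two}
For all $n$, $K$, and $\eps\in(0,1]$, there is an anonymous $(2+\eps)$-strategyproof mechanism with ratio $600/\eps$ for the maximum cost and $600n/\eps$ for the social cost.
\end{theorem}

For the case that Theorem~\ref{thm:lower} leaves out, we obtain a weaker bound.

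\begin{corollary}\label{cor:three}
Let $K=3$ and $n\ge4$. For $\alpha<\varphi^{1/\lceil n/4\rceil}$, every $\alpha$-strategyproof mechanism has an unbounded approximation ratio.
\end{corollary}

\begin{proof}
Split the agents into four nonempty groups of size at most $m=\lceil n/4\rceil$, and treat each group as one agent. A deviation of a group can be carried out one member at a time, and each step reduces the cost of the group's true location by a factor of at most $\alpha$. So the resulting 4-agent mechanism is $\alpha^m$-strategyproof, and Theorem~\ref{thm:lower} applies.
\qed\end{proof}

\section{Impossibility Below the Golden Ratio: The Proof of Theorem~\ref{thm:lower}}
\label{s:lower}

Suppose that $F$ is $\alpha$-strategyproof, with $1\le\alpha<\varphi$, and has ratio $\rho$ for the maximum cost. We call four of the agents \emph{movable}. If $K\ge4$, we fix the other $n-4\ge K-3$ agents at the points $2,3,\ldots,K-2$, using each point at least once. Every instance below thus has at most $K+1$ distinct locations.

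If two movable agents are at distance $g$, every agent has cost at most $\rho g$. This has three consequences. First, the image set of a movable agent contains the location of every other movable agent. Second, if two movable agents are at distance $g$, the holes of a third one have length at most $2\rho g$. For the third, call two movable agents at distance $g>0$ a \emph{well-separated pair} if there are $K+1$ distinct locations and all other distances between them exceed $2\rho g$. Then each of the other $K-1$ locations needs a facility of its own. The remaining facility is the nearest one for both members of the pair, so at most one of them is served.

\subsection{Two Agents Sharing a Facility}

We first show that an agent who loses the facility to a neighbor cannot bring it to her side by exaggerating.

\begin{lemma}\label{l:jump}
Let $J$ be an interval, and let $f:J^2\to\reals$ be an $\alpha$-strategyproof rule for two agents and one facility, with $\alpha<\varphi$ and $f(y,y)=y$ for all $y\in J$. If $u<v\le v'$ are in $J$ and $f(u,v)=u$, then $f(u,v')<v$.
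\end{lemma}

\begin{proof}
Let $u=0$. The second agent has cost $v$ at $(0,v)$. Hence every value $f(0,y)$ is either \emph{low}, meaning at most $v(1-1/\alpha)$, or \emph{high}, meaning at least $v(1+1/\alpha)$. Suppose that $f(0,y)$ is high for some $y\ge v$, and let $w$ be the infimum of these $y$. For every $\delta>0$, there are $v\le y\le w\le y'\le y+\delta$ such that $q=f(0,y)$ is low and $r=f(0,y')$ is high. We have $r\ge w\ge y$, since otherwise $v<r<w$ and $f(0,r)=r$ would be high. Below, $\delta$ is small in terms of $v$ and $\alpha$.

\head{Case I: $q\le0$.}
At $(0,y)$, the second agent can report $y'$. So $y\le y-q\le\alpha(r-y)$, which gives $r\ge(1+1/\alpha)y$. At $(0,y')$, the first agent can report $y'$, so $r\le\alpha(y+\delta)$. These bounds are incompatible, because $\alpha<1+1/\alpha$ and $y\ge v$.

\head{Case II: $q>0$.}
Then $q\in J$ and $f(q,y)=q$. Let $g=y-q\ge v/\alpha$ and $q'=f(q,y')$. At $(q,y)$, the second agent can report $y'$, so $|q'-y|\ge g/\alpha$. At $(q,y')$, the first agent can report $y'$, so $|q'-q|\le\alpha(g+\delta)<g+g/\alpha$. Hence $q'\le y-g/\alpha$. At $(q,y')$, the second agent can report $q$, so $q'\ge y'-\alpha(y'-q)\ge-(\alpha-1)y'$.

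Finally, at $(0,y')$, the first agent can report $q$, so $r\le\alpha|q'|$. If $q'<0$, we get $y\le\alpha(\alpha-1)(y+\delta)$, which is false because $\alpha(\alpha-1)<1$. If $q'\ge0$, then since $q$ is low and $r$ is high,
\[ r\le\alpha y-g=(\alpha-1)y+q\le(\alpha-1)r+\frac{\alpha-1}{\alpha+1}\,r. \]
This gives $\alpha^2\ge3$, although $\varphi^2<3$.
\qed\end{proof}

Let $(j,k)$ be an ordered pair of movable agents. A \emph{background} $\vec b$ places all other agents at $K-1$ distinct points, which cut the line into open \emph{segments}. For $u<v$, we say that $j$ (resp.\ $k$) \emph{wins at $(u,v)$} if she is served when $x_j=u$ and $x_k=v$.

\begin{lemma}\label{l:threshold}
For every pair $(j,k)$, background $\vec b$, and segment $C=(c_1,c_2)$, there is a threshold $\tau\in[c_1,c_2]$, possibly infinite, with the following properties.
\begin{enumerate}
\item[(a)] For any $x_k$, if $r\in C$ is the right endpoint of a hole of $I_j(\vec b,x_k)$, then $r\le\tau$. For any $x_j$, if $l\in C$ is the left endpoint of a hole of $I_k(\vec b,x_j)$, then $l\ge\tau$.
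\item[(b)] Let $u<v$ be in $C$. If $u\ge\tau$, then $j$ wins at $(u,v)$. If $v\le\tau$, then $k$ wins at $(u,v)$.
\item[(c)] If $\tau\in C$, then for all small $\delta>0$, the instance with $x_j=\tau-\delta$ and $x_k=\tau+\delta$ has a facility strictly between $x_j$ and $x_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $w\in C$ a \emph{$j$-point} if $j$ wins at pairs $(u,v)$ with $u$ and $v$ arbitrarily close to $w$, and define \emph{$k$-points} likewise. Both sets are closed in $C$.

Every $r$ as in (a) is a $k$-point. Indeed, when $j$ reports $r-\delta$, a facility opens in $[r,r+\alpha\delta]$, and $k$ is served if she moves there (Proposition~\ref{prop:image}). Symmetrically, every $l$ as in (a) is a $j$-point. If $j$ does not win at $(u,v)$, then $u$ lies in a hole of $I_j(\vec b,v)$ whose right endpoint is in $(u,v]$. Hence every point of $C$ is a $j$-point or a $k$-point.

We claim that no $j$-point $w_1$ is smaller than a $k$-point $w_2$. Otherwise, we can replace one of them by their midpoint and repeat, obtaining such pairs that converge to some $w\in C$. On a short open interval $J$ around $w$, the agents $j$ and $k$ coincide or are well-separated. So their common nearest facility defines a rule $f$ as in Lemma~\ref{l:jump}. In $J$, there are $u<v<u'<v'$ with $f(u,v)=u$ and $f(u',v')=v'$. Lemma~\ref{l:jump} gives $f(u,v')<v$, and its mirror image gives $f(u,v')>u'$, a contradiction.

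Let $\tau$ be the supremum of the $k$-points, or $c_1$ if there are none. Then (a) holds by the claim. If $j$ does not win at $(u,v)$, there is a $k$-point in $(u,v]$, so $u<\tau$. This and the symmetric argument give (b). In (c), either agent obtains a facility at $\tau$ by reporting $\tau$, by (b). So their common facility is within $\alpha\delta$ of both, and thus within $(\alpha-1)\delta<\delta$ of $\tau$.
\qed\end{proof}

\subsection{Three Nearby Agents and Their Partial Dictator}
\label{s:triples}

We now fix a movable agent $a$ at $0$ or at $1$. Let $\Gamma$ be one of the open intervals into which $a$ and the non-movable agents cut the line. The other three movable agents are placed in $\Gamma$. For each ordering $(i,j,k)$ of them, we use the following notation.
\begin{itemize}
\item $\tau^+_{ijk}(y)$ is the threshold of $(j,k)$ in the segment $\Gamma\cap(y,\infty)$, when $i$ is at $y\in\Gamma$.
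\item $\tau^-_{ijk}(z)$ is the threshold of $(i,j)$ in the segment $\Gamma\cap(-\infty,z)$, when $k$ is at $z\in\Gamma$.
\item $Z_{ijk}$ is the set of all $w\in\Gamma$ such that $j$ is served in instances with $x_i<x_j<x_k$ all arbitrarily close to $w$. It is closed in $\Gamma$.
\end{itemize}

\begin{proposition}\label{prop:Z}
If $\tau^+_{ijk}(y)=y$, then $y\in Z_{ijk}$, and if $\tau^-_{ijk}(z)=z$, then $z\in Z_{ijk}$. If $\tau^+_{ijk}(y)$ lies inside its segment, it belongs to $Z_{jik}$. If $\tau^-_{ijk}(z)$ lies inside its segment, it belongs to $Z_{ikj}$.
\end{proposition}

\begin{proof}
The first sentence follows from Lemma~\ref{l:threshold}(b). For the rest, move the third agent to the facility given by Lemma~\ref{l:threshold}(c). She is served there.
\qed\end{proof}

\begin{lemma}\label{l:spread}
If $w\in Z_{ijk}$, then $\tau^+_{ijk}(y)\le w\le\tau^-_{ijk}(z)$ for all $y<w<z$ in $\Gamma$.
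\end{lemma}

\begin{proof}
Consider locations $u_1<u_2<u_3$ of $i,j,k$ that tend to $w$ and at which $j$ is served. The other $K-2$ locations need facilities of their own, so $i$ or $k$ is not served. Since the statement is symmetric, we may assume that $k$ is not served along a subsequence. By Lemma~\ref{l:threshold}(b), $\tau^+_{ijk}(u_1)<u_3$.

Place $i,j,k$ at $u_1,u_3,z$. By Lemma~\ref{l:threshold}(b), $j$ is served. Eventually $i$ and $j$ are well-separated, so $i$ is not served, and $u_1<\tau^-_{ijk}(z)$. In the limit, $w\le\tau^-_{ijk}(z)$ for every $z>w$ in $\Gamma$.

Next place $i,j,k$ at $y,w-\delta,w+\delta$. Since $\tau^-_{ijk}(w+\delta)\ge w$, agent $j$ is served. For small $\delta$, $k$ is therefore not served, and $\tau^+_{ijk}(y)<w+\delta$.
\qed\end{proof}

\begin{lemma}\label{l:disjoint}
The set $Z_{ijk}$ is disjoint from $Z_{jik}$ and from $Z_{ikj}$.
\end{lemma}

\begin{proof}
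By symmetry, it suffices to rule out $w\in Z_{ijk}\cap Z_{jik}$. Place $j,i,k$ at $w-\delta',w,w+\delta$, where $\delta>0$ is small and $\delta'>0$ is so small that $j$ and $i$ are well-separated. By Lemma~\ref{l:spread}, $\tau^-_{jik}(w+\delta)\ge w$, so $i$ is served and $j$ is not. The hole containing $x_j$ has length at most $2\rho\delta$, so its left endpoint $l<w$ lies in $\Gamma$. But Lemma~\ref{l:threshold}(a), applied to the pair $(i,j)$, gives $l\ge\tau^-_{ijk}(w+\delta)\ge w$.
\qed\end{proof}

\begin{lemma}\label{l:dictator}
All orderings $(i,j,k)$ with $Z_{ijk}\ne\emptyset$ have the same middle agent.
\end{lemma}

\begin{proof}
Let $w\in Z_{ijk}$. By Lemma~\ref{l:disjoint}, some open interval $J\subseteq\Gamma$ around $w$ misses $Z_{jik}\cup Z_{ikj}$. For $y<w$ in $J$, Lemma~\ref{l:spread} gives $\tau^+_{ijk}(y)\in[y,w]$. By Proposition~\ref{prop:Z}, this threshold must equal $y$, and so $y\in Z_{ijk}$. Symmetrically, every $z>w$ in $J$ belongs to $Z_{ijk}$. Thus $Z_{ijk}$ is both open and closed in $\Gamma$, and equals $\Gamma$. By Lemma~\ref{l:spread}, $\tau^+_{ijk}(y)=y$ for all $y\in\Gamma$. By Lemma~\ref{l:disjoint}, $Z_{jik}=Z_{ikj}=\emptyset$.

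Suppose that $Z_{jki}\ne\emptyset$, so that also $\tau^+_{jki}(y)=y$ for all $y\in\Gamma$. Place $i,j,k$ at $w-\delta,w,w+\delta'$, where $\delta$ is small and $j$ and $k$ are well-separated. Then $j$ is served and $k$ is not. The hole containing $x_k$ has length at most $2\rho\delta$, so its right endpoint $r>w$ lies in $\Gamma$. But Lemma~\ref{l:threshold}(a), applied to the pair $(k,i)$, gives $r\le\tau^+_{jki}(w)=w$. Hence $Z_{jki}=\emptyset$. By the same argument, $Z_{kij}\ne\emptyset$ would imply $Z_{ijk}=\emptyset$. This excludes all four orderings whose middle agent is not $j$.
\qed\end{proof}

If some $Z_{ijk}$ is nonempty, we call $j$ the \emph{partial dictator} for $a$, her location, and $\Gamma$.

\subsection{The Partial Dictators Are Inconsistent}

For a movable agent $a$, let $\lambda(a)$ be the partial dictator when $a$ is at $0$ and $\Gamma$ is the interval immediately to the right of $0$. Let $\mu(a)$ be the partial dictator when $a$ is at $1$ and $\Gamma=(-\infty,1)$. Whenever they are defined, $\lambda(a)\ne a$ and $\mu(a)\ne a$.

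Place a movable agent $a$ at $0$ and another one, $b$, at $1$. Let $j$ and $k$ be the other two, and let $\tau$ be the threshold of $(j,k)$ in the segment $(0,1)$. It is $\tau^-_{jkb}(1)$ in the setting that defines $\lambda(a)$, and $\tau^+_{ajk}(0)$ in the setting that defines $\mu(b)$. By Proposition~\ref{prop:Z},
\[ \tau=1\Rightarrow\lambda(a)=k,\qquad \tau=0\Rightarrow\mu(b)=j,\qquad 0<\tau<1\Rightarrow\lambda(a)=b\text{ and }\mu(b)=a. \]
The same holds for the threshold of $(k,j)$, with $j$ and $k$ exchanged. The two thresholds cannot both be $1$ or both be $0$. So if neither lies in $(0,1)$, one is $0$ and the other is $1$. Therefore, $\lambda$ and $\mu$ are defined everywhere, and for all $a\ne b$,
\begin{equation}\label{eq:cases}
\lambda(a)=\mu(b),\qquad\text{or}\qquad\lambda(a)=b\ \text{ and }\ \mu(b)=a.
\end{equation}
Name the movable agents $1,2,3,4$ so that $\lambda(1)=2$. Applying (\ref{eq:cases}) to $(a,b)=(1,2)$ gives $\mu(2)=1$, and applying it to $(1,3)$ gives $\mu(3)=2$. Then $(4,2)$ gives $\lambda(4)=1$, while $(4,3)$ gives $\lambda(4)=2$. This contradiction proves Theorem~\ref{thm:lower}. \qed

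\section{A Mechanism for Any Number of Agents: The Proof of Theorem~\ref{thm:two}}
\label{s:grids}

Both of our mechanisms round the agents to the finest of a family of nested grids on which $K$ points suffice. Nesting limits the gain from making the grid coarser. The shape of the grids limits the gain from making it finer. Throughout, $\beta\in\{\varphi,2\}$, $\eta=\eps/20$, and $\theta=1-\eta$. We note that $\theta(1-5\eta)\ge1-6\eta$ and $\beta/(1-6\eta)\le\beta+\eps$.

\subsection{The Grids}

\head{Cells.}
A \emph{cell} is a bounded open interval $V$ with a \emph{pivot} $p$ that divides it in the ratio $\beta:1$, in either orientation. The pivot splits $V$ into a \emph{long side}, which includes $p$, and a \emph{short side}. The endpoint of $V$ next to the short side is its \emph{head}. The \emph{buffer} $B(V)$ is the closed interval of the points of $V$ whose distances to the two endpoints are within a factor of $\beta$ of each other. It lies in the long side, and $p$ is one of its endpoints. We have $|B(V)|=\frac{\beta-1}{\beta+1}|V|\ge|V|/5$. Each component of $V\setminus B(V)$ has length $|V|/(\beta+1)$, which is at least $|V|/3$ and at most $\beta|B(V)|$.

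A cell $V$ has three children. Its \emph{core} is $p+\theta(V-p)$, with the same pivot, so the buffer of the core lies in $B(V)$. Its two \emph{fringes} are the open intervals that remain on either side of the core. Each fringe is oriented so that its head is the endpoint it shares with $V$. The fringes have length between $\eta|V|/3$ and $\eta|V|$. From now on, the cells are the intervals $\theta^{-m}(-\beta,1)$ with pivot $0$, for $m\ge0$, and all their descendants.

For a \emph{scale} $t>0$, the \emph{$t$-cells} are the maximal cells of length at most $t$. They are longer than $\eta t/3$, and their closures tile the line. Their endpoints form the grid $G_t$, and $G_t\subseteq G_s$ for $s<t$. On any bounded region, the tiling is piecewise constant and right-continuous in $t$. We write $t^-$ for a scale below $t$ such that the tiling of the region under consideration is constant on $[t^-,t)$. Each $t^-$-cell there is a $t$-cell or a child of one.

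\head{Acceptance.}
A point $y$ \emph{accepts} $q$ at scale $t$ if $q$ is an endpoint of a $t$-cell whose closure contains $y$, and $|y-q|\le\beta\,d(y,G_t)$. So a point in the buffer of a $t$-cell accepts both endpoints, and any other point accepts only its nearest grid point. Two points are \emph{$t$-separated} if the buffer of some $t$-cell lies strictly between them.

The points that accept $q$ form an interval, consisting of the two buffers next to $q$ and everything between them. Hence the members of a finite set accept a common point at scale $t$ if and only if no two of them are $t$-separated. For $s<t$, the buffer of a $t$-cell contains the buffer of an $s$-cell, so $t$-separated points are also $s$-separated. Since a cell $V$ is a $|V|$-cell, we obtain:
\begin{equation}\label{eq:side}
\text{two points in the same side of a cell $V$ are not $t$-separated for any $t\ge|V|$.}
\end{equation}

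\head{The Scale of an Instance.}
A \emph{$t$-cover} of a set of agents is a subset of $G_t$ in which each of them accepts some point at scale $t$. For an instance $\vec x$ with more than $K$ distinct locations, let $T(\vec x)$ be the least $t$ for which the agents have a $t$-cover of size at most $K$. No such cover exists for small $t$. If $\opt$ is the optimal maximum cost and $t=30\,\opt/\eta$, all buffers of $t$-cells are longer than $2\,\opt$, so each optimal cluster accepts a common point. By right-continuity, $T(\vec x)$ is well defined, and $T(\vec x)\le600\,\opt/\eps$.

Both mechanisms open facilities exactly at the reported locations if there are at most $K$ of them. On all other instances, they satisfy:
\begin{equation}\label{eq:P}
\text{each agent's cost is at most her distance to some point that she accepts at scale $T(\vec x)$.}
\end{equation}
So every cost is at most $T(\vec x)$, which gives the approximation ratios of Theorems~\ref{thm:golden} and~\ref{thm:two}.

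\subsection{Safe Points}

The next lemma says that rounding at a fine scale cannot move an agent far towards a buffer.

\begin{lemma}\label{l:round}
Let $V=(l,r)$ be a cell, let $y$ lie to the right of $B(V)$, and let $y$ accept $q$ at a scale $s$ smaller than the length of the parent of $V$. If $y\ge r$, then $q\ge r$. If $y<r$, then $q\ge y-\eta|V|$.
\end{lemma}

\begin{proof}
The first claim holds because $r\in G_s$. For the second, start at $V$ and pass to the core as long as the current cell is longer than $s$ and its core contains $y$. If we stop at a cell of length at most $s$, it is an $s$-cell whose buffer is to the left of $y$, so $q>y$. Otherwise, $y$ lies in the closure of a fringe of length at most $\eta|V|$ with endpoints in $G_s$, and so does $q$.
\qed\end{proof}

Fix an instance with $T(\vec x)=t$, and an agent with true location $x$ and cost $c$. A point $f$ is \emph{safe} for her in either of two cases. The first is that $f\in G_t$. The second is that $f$ lies in the closed interval between $y$ and $q$, where $y$ is the location of an agent who is $t^-$-separated from $x$, and $q$ is $y$ itself or a point that $y$ accepts at some scale below $t$. In the second case, $f$ is safe \emph{through} $y$.

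A pair of points $(u,v)$ \emph{straddles} a cell $U$ at scale $t$ if $v$ is in the short side of $U$, and
\begin{itemize}
\item either $U$ is a $t$-cell and $u\in B(U)$,
\item or $U$ is a fringe of a $t$-cell and $u$ is in the long side of $U$.
\end{itemize}
In both cases, $u$ and $v$ accept the head of $U$ at scale $t$.

\begin{lemma}\label{l:safe}
Assume (\ref{eq:P}), and let $f$ be safe. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] $c\le\beta|x-f|/(1-6\eta)$.
\item[(b)] $f$ is safe through some $y$ such that $(x,y)$ straddles a cell $U$ at scale $t$. Moreover, the pivot $p$ of $U$ satisfies $\theta|B(U)|\le|x-p|\le|x-y|\le|x-f|/(1-5\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{eq:P}), $c\le\beta\,d(x,G_t)$. So (a) holds unless $x$ and $f$ lie in one $t$-cell $W$, which we now assume. Then $f$ is safe through some $y$, and by symmetry we let $x<y$. Let $V=(l,r)$ be a $t^-$-cell whose buffer $B$ lies strictly between $x$ and $y$, and let $D=\max B-x>|B|\ge|V|/5$.

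By Lemma~\ref{l:round}, $f\ge r$ if $y\ge r$, and $f\ge y-\eta|V|$ otherwise. Hence $f>\min B$ and $f-x\ge(1-5\eta)D$, so (a) follows whenever $c\le\beta D/\theta$. Moreover, if $f<r$, then $y<r$ and $f-x\ge(1-5\eta)(y-x)$. Since $\min B\in W$, the cell $V$ is $W$ or a child of $W$.

\head{Case I: $x\notin B(W)$.}
Here $c\le d(x,G_t)$. If $V$ is $W$ or its core, then $c\le\beta|B(W)|\le\beta D/\theta$. If $V$ is the left fringe, then $c\le x-l\le\beta|B|\le\beta D$. If $V$ is the right fringe, its pivot is $p=\max B$. When $x\le l$,
\[ c\le r-x=D+(p-l)/\beta\le(1+1/\beta)D\le\beta D. \]
When $x>l$, we use $f<r$ to conclude that (b) holds with $U=V$.

\head{Case II: $x\in B(W)$.}
Here $d(x,G_t)\ge|W|/3$. If $f$ is in the closure of the right fringe of $W$, then $d(x,G_t)\le f-x+\eta|W|\le f-x+3\eta\,d(x,G_t)$, which gives (a). Otherwise, $[x,f]$ lies in the core of $W$, so $V$ is not a fringe. Also $V\ne W$, because $x\notin B$. Thus $V$ is the core, and $f<r$. The buffers $B\subseteq B(W)$ share the pivot as an endpoint, and $x\in B(W)$ is to the left of $B$. So the pivot is $\max B$, and (b) holds with $U=W$.
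\qed\end{proof}

\subsection{The Grid Mechanism}

Let $\beta=2$. On an instance with more than $K$ distinct locations, {\sc Grid} opens the lexicographically first $T(\vec x)$-cover of minimum size. It is anonymous and satisfies (\ref{eq:P}).

An agent can only gain if the true instance has more than $K$ distinct locations. So let $T(\vec x)=t$, let the agent at $x$ change the instance to $\vec x'$, and let $f$ be a facility opened for $\vec x'$. We claim that $f$ is safe. If $T(\vec x')\ge t$, then $f\in G_t$. Otherwise, $T(\vec x')<t$ or $\vec x'$ has at most $K$ distinct locations. Assign each of the other agents to a facility that she accepts at scale $T(\vec x')$ or that is at her location, respectively. This forms one group, possibly empty, for each facility, and no group contains a $t^-$-separated pair. If $x$ could join the group of $f$ without creating such a pair, $\vec x$ would have a $t^-$-cover of size at most $K$. So some $y$ in this group is $t^-$-separated from $x$, and $f$ is safe through $y$.

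We apply Lemma~\ref{l:safe}. In case (b), $|B(U)|=|U|/3$. If $U$ is a $t$-cell, then (\ref{eq:P}) gives $c\le2|B(U)|$. If $U$ is a fringe, then $x$ accepts only its head, so $c\le|x-p|+|B(U)|$. Either way, $c\le2|x-p|/\theta$. Thus in both cases of the lemma, $c\le2|x-f|/(1-6\eta)\le(2+\eps)|x-f|$. This proves Theorem~\ref{thm:two}. \qed

\section{Reaching the Golden Ratio with $K+1$ Agents: The Proof of Theorem~\ref{thm:golden}}
\label{s:golden}

Let $\beta=\varphi$ and $n=K+1$. For an instance with distinct locations, $t=T(\vec x)$ is now the first scale at which some two agents are not separated. In particular, all agents are pairwise $t^-$-separated. By Lemma~\ref{l:safe}, only straddling pairs need a better facility than a grid point.

Let $(u,v)$ straddle $U$. Let $U_0=U$, let $U_{m+1}$ be the core of $U_m$, and let $h_m$ be the head of $U_m$. The points $h_0,h_1,\ldots$ converge monotonically to the pivot, and consecutive ones are the endpoints of a fringe. We define
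\[ g(u,v)=\text{the point of }\{h_m: u\in U_m\}\text{ nearest to }v, \]
with ties broken towards $h_0$. So the facility follows $v$, but overshoots the pivot by at least $1/\varphi$ times the distance from $u$ to the pivot.

On an instance with distinct locations, the {\sc Golden} mechanism opens $g(u,v)$ for every pair of agents $(u,v)$ that are consecutive on the line and straddle a cell at scale $t=T(\vec x)$. For the agents in no such pair, it opens the lexicographically first $t$-cover of minimum size.

Two agents straddle at most one cell, and in only one order. If there are $e\ge1$ pairs as above, they involve at least $e+1$ agents, so at most $K$ facilities open. If there are none, this holds by the definition of $T$. The mechanism is anonymous. It satisfies (\ref{eq:P}), because $g(u,v)$ is at least as close as $h_0$ to both $u$ and $v$.

As before, we fix a true instance with distinct locations and scale $t$, and an agent with location $x$ and cost $c$. A point $f$ is \emph{harmless} if $c\le\varphi|x-f|/(1-6\eta)$. It remains to show that she can only obtain harmless facilities.

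\begin{lemma}\label{l:harmless}
Every safe point is harmless. Consequently, $f$ is harmless if the closed interval between $x$ and $f$ contains another agent or a point of $G_t$.
\end{lemma}

\begin{proof}
We only need to treat case (b) of Lemma~\ref{l:safe}, say with $x<p<y$. The interval $[x,p]$ lies in the long side of a cell shorter than $t$, namely $U$ if it is a fringe of a $t$-cell, and $U_1$ if $U$ is a $t$-cell. By (\ref{eq:side}), it contains no other agent. So the next agent $v$ to the right of $x$ lies in $(p,y]$, and $g(x,v)$ is open.

Let $m$ be the largest index with $x\in U_m$. Then $p-x\ge\theta\varphi(h_m-p)$. If $v\le h_m$, then $g(x,v)=h_m$, and
\[ c\le h_m-x\le\Big(1+\frac1{\theta\varphi}\Big)(p-x)\le\frac{\varphi}{\theta}(y-x). \]
Otherwise, $g(x,v)$ is within $\eta|U|\le5\eta(y-x)/\theta$ of $v$, so $c\le(1+5\eta/\theta)(y-x)\le\varphi(y-x)$. Since $y-x\le|x-f|/(1-5\eta)$, the point $f$ is harmless. The second claim follows because the points of $G_t$ and the other agents' locations are safe.
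\qed\end{proof}

Let the agent report $z$, producing $\vec x'$, and let $f$ be a facility opened for $\vec x'$. If $z$ is the location of another agent, then so is $f$, and $f$ is harmless. Otherwise, let $t'=T(\vec x')$. Whenever $f=g(u,v)=h_m$, we assume by symmetry that $u\le p<v$, where $p$ is the pivot of the straddled cell $U$. We use the following observation twice:
\begin{equation}\label{eq:inward}
\text{if $f=h_m<v$, then $m\ge1$ and $v$ accepts $f$ at a scale below $|U_{m-1}|$.}
\end{equation}
Indeed, $v$ then lies in the fringe $(h_m,h_{m-1})$ of $U_{m-1}$, and $f$ is its nearest endpoint.

\begin{lemma}
If $t'<t$, then $f$ is safe.
\end{lemma}

\begin{proof}
The other $K$ agents are pairwise $t'$-separated. Suppose first that $f$ belongs to the cover. If some consecutive pair straddles a cell, it includes $z$, so the cover is a minimum cover of other agents only. If no pair does, the other $K$ agents need $K$ distinct points of the cover. Either way, another agent accepts $f$ at scale $t'$, so $f$ is safe.

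Now let $f=g(u,v)$. Both $u$ and $v$ accept $h_0$ at scale $t'$. If $u\ne z$, then $f\in[u,h_0]$ is safe through $u$. If $v\ne z$, then either $f\in[v,h_0]$ or (\ref{eq:inward}) applies, and $f$ is safe through $v$.
\qed\end{proof}

\begin{lemma}
If $t'\ge t$, then $f$ is harmless.
\end{lemma}

\begin{proof}
Since $G_{t'}\subseteq G_t$, we may assume that $f=g(u,v)=h_m\notin G_t$. As $h_0\in G_{t'}$, we have $m\ge1$, and $h_m\notin G_t$ gives $|U_m|<|U_{m-1}|\le t$. The points $u$ and $v$ lie in one $t'$-cell, and are separated at all smaller scales but not at $t'$. So this cell has length exactly $t'$, and the parent of $U$ has length at least $t'$. Hence the first cell $V$ of $U_0,U_1,\ldots$ that is shorter than $t$ is a $t^-$-cell. It contains $U_m$. So $u$ is in the long side of $V$, and $p<f\le h$, where $h$ is the head of $V$.

Suppose that $v\ne z$. If $v\le f$, then $v$ accepts $h$ at scale $t^-$ and $f\in[v,h]$. If $v>f$, then (\ref{eq:inward}) applies. In both cases, $f$ is safe through $v$.

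So let $v=z$, which makes $u$ another agent. If $x\le p$, then $x$ is not in the long side of $V$, by (\ref{eq:side}). So $u$ lies between $x$ and $f$, and $f$ is harmless. We may thus assume that $x>p$ and, by Lemma~\ref{l:harmless}, that $x$ and $f$ lie in one $t$-cell $W$. Then $V\subseteq W$, and $x<h_0$ because $h_0\in G_t$.

\head{Case I: $t'>t$.}
The other agents are pairwise $t$-separated. Since $T(\vec x)=t$, some other agent $y$ is not $t$-separated from $x$. Take $s=(t')^-\ge t$, and let $V'$ be the $s$-cell containing $W$. It is $U_0$ or $U_1$, so its pivot is $p$, and $x$ is in its short side. So is $z$, because $h_m\in V'$ and $p<z<h_{m-1}$. At scale $s$, the only point that $x$ accepts is the head of $V'$. Hence $y$ accepts this point, and so does $z$. This contradicts $T(\vec x')=t'>s$.

\head{Case II: $t'=t$.}
Now $(u,x)$ straddles $U$ at scale $t$. If $u$ and $x$ are consecutive in $\vec x$, then $g(u,x)$ is open for $\vec x$, and by definition it is at least as close to $x$ as $f$ is. Otherwise, another agent $y$ lies in $(u,x)$. Since $u$ and $z$ are consecutive in $\vec x'$, we have $y>z$. If $y<f$, then $z$ and $y$ are both in the short side of $V$, and (\ref{eq:side}) contradicts $T(\vec x')=t$. So $y\in[f,x]$, and $f$ is harmless.
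\qed\end{proof}

Thus every facility that the agent can obtain is harmless, and {\sc Golden} is $(\varphi+\eps)$-strategyproof. This proves Theorem~\ref{thm:golden}, and with it Theorem~\ref{thm:main}. \qed

\section{Discussion and Open Problems}

We have determined the threshold exactly only for $n=K+1$, and we do not know whether $\alpha=\varphi$ itself allows a bounded ratio. For $K\ge4$ and $n\ge K+2$, the threshold lies in $[\varphi,2]$. The analysis of {\sc Golden} relies on all agents being pairwise separated just below the chosen scale, which fails with more agents. It would be interesting to know whether additional agents really raise the threshold.

For $K=3$ and $n>4$, there is no spare facility to take care of the additional agents, and this causes the loss in Corollary~\ref{cor:three}. A version of Lemma~\ref{l:threshold} for two groups of agents, assuming only that no individual gains a factor above $\alpha<\varphi$, would be the natural way to remove it.

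\end{document}
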